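# Lower bounds and divergence in the uniform norm for projection pursuit regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andresen [1] bounds the uniform error of $M$ steps of projection pursuit in dimension $p$ by a stochastic term plus the bias $b(M)$ of the population procedure, and leaves the decay of $b(M)$ open. We show that the worst case of $b(M)$ over an $\alpha$-Hölder ball is at least of order $M^{-(\alpha-p/2)/(p-1)}$. This holds for every $p\ge2$ and every design density that is almost everywhere continuous, obeys a mild tail bound, and is continuous and positive at a point of the region considered. It persists when the steps are only nearly optimal. For the uniform design on a ball, with the error measured on a smaller concentric ball, the order is exact whenever $\alpha>1/2$. In that setting the procedure converges uniformly if $\alpha>p/2$, while for each $\alpha<p/2$ there is a single $\alpha$-Hölder function for which $b(M)$ is unbounded. We also give the corresponding results in $L^q$, $q>2$.

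*AMS subject classification:* Primary 62G08. Secondary 41A25, 41A46.

*Keywords:* projection pursuit, single index, greedy approximation, uniform norm, lower bound.

## 1 Adding up the most interesting directions

Consider i.i.d. observations

$$Y_i=g(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

with regressors $X_i\in\mathbb R^p$, $p\ge2$, and centered errors. The projection pursuit procedure of Friedman and Stuetzle [3] fits a single index model, subtracts the fit, and repeats. Its population version starts from $R_0=g$ and sets

$$\theta_l\in\operatorname*{argmax}_{\|\theta\|=1}\mathbb E\Big[\mathbb E[R_{l-1}(X)\mid X^\top\theta]^2\Big],\qquad R_l=R_{l-1}-\mathbb E[R_{l-1}(X)\mid X^\top\theta_l].\tag{1.1}$$

Andresen [1] carries out each step with a wavelet sieve profile estimator. Under the conditions of that paper, its Proposition 2.5 and the remark following it bound the error of the resulting estimator $\hat g_M$ on a ball $B$ by

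$$\sup_B|g-\hat g_M|\le \mathtt C M\,o(n^{-1/3})+b(M),\qquad b(M)=\sup_B|R_M|.\tag{1.2}$$

The exponent in the first term does not involve $p$. Neither does the smoothness that [1] requires of the link functions, which has to exceed $2$, or $14/3$ under model bias. The second term is not analysed there. Our aim is to find out how small it can be guaranteed to be.

Earlier work on (1.1) concerns the $L^2$ norm. Jones [6] proved convergence in $L^2$, as conjectured by Huber [5]. Rates for general dictionaries were obtained by DeVore and Temlyakov [2] and, sharply, by Klusowski and Siegel [7]. For the uniform design on a ball, Maiorov, Oskolkov and Temlyakov [11] showed that in $L^2$ the procedure is essentially as efficient as polynomial approximation.

The *best* sum of $M$ ridge functions approximates a class of integer smoothness $\alpha$ with error of order $M^{-\alpha/(p-1)}$. This was shown in $L^2$ by Maiorov [10] and in the uniform norm by Gordon, Maiorov, Meyer and Reisner [4]. One might therefore expect the same order for $b(M)$.

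We show that the worst case order on the ball is instead

$$M^{-(\alpha-p/2)/(p-1)},$$

for $\alpha>1/2$ and away from the boundary. This expression is also a lower bound for all $\alpha>0$ and a wide class of designs. So the greedy choice loses the factor $M^{p/(2(p-1))}$, and the dimension enters (1.2) as a demand for more than $p/2$ derivatives. We know of no earlier result on (1.1) in a norm stronger than $L^2$.

The closest precedent is greedy approximation by the trigonometric system. Körner [9] and Konyagin and Temlyakov [8] gave examples of divergence, and Temlyakov [15] showed that the loss in the uniform norm after $M$ terms is of order $\sqrt M$ in the worst case. From this literature we take the idea of letting the algorithm remove terms of one sign first, so that the remaining terms form a peak. Those proofs use orthogonality to prescribe the order of removal. Ridge functions are not orthogonal, and we make no attempt to predict the directions $\theta_l$. An energy inequality valid for every run replaces that step.

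## 2 Main results

### 2.1 Assumptions

Let $B$ be the open ball of radius $s>0$ around the origin. The lower bounds need only the following condition.

**$(\mathbf{Cond}_X)$** The law $P$ of $X$ has a density $p_X$ that is continuous at Lebesgue almost every point and satisfies $p_X(x)\le \mathtt C(1+\|x\|)^{-p}$. At the origin $p_X$ is continuous and positive.

*Remark 2.1.* This covers nondegenerate Gaussian laws and uniform laws on convex bodies with the origin in their interior. It also covers every design of [1] after the trimming to a ball that is used there. By translation, any point can take the role of the origin.

For the matching upper bound we use a special case.

**$(\mathbf{Cond}_U)$** $X$ is uniformly distributed on the unit ball, and $s<1$.

The condition $s<1$ corresponds to the assumption in [1] that the design extends beyond the ball on which the error is measured.

### 2.2 Objects of the analysis

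For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$, and $\|\cdot\|_q$ is the norm of $L^q(B)$ with Lebesgue measure. We write $\|\cdot\|_{C^\alpha}$ for the Hölder norm on $\mathbb R^p$. For integer $\alpha$ it requires Lipschitz derivatives of order $\alpha-1$. The uniform probability measure on the unit sphere is $\sigma$.

Let $V_\theta\subset L^2(P)$ be the space of functions of $x^\top\theta$, and let $E_\theta$ be the orthogonal projection onto it. Put

$$\|R\|_*=\sup_\theta\|E_\theta R\|\le\|R\|.$$

No single index fit can lower $\|R\|^2$ by more than $\|R\|_*^2$.

A *$\delta$-greedy run* from $R_0$ is a sequence $R_l=R_{l-1}-h_l$, with $h_l\in V_{\theta_l}$ for some directions $\theta_l$, such that

$$\Delta_l:=\|R_{l-1}\|^2-\|R_l\|^2\ge(1-\delta)\mu_l^2,\qquad \mu_l:=\|R_{l-1}\|_* .\tag{2.1}$$

The $0$-greedy runs are those of (1.1), with ties broken arbitrarily, and we call them *exact*. For a run from $R_0=g$ and $2\le q\le\infty$ we set

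$$b_q(M)=\|R_M\|_q,\qquad \alpha_q=p\Big(\frac12-\frac1q\Big).$$

Thus $b_\infty=b$ and $\alpha_\infty=p/2$.

Constants $c,\mathtt C>0$ may change from line to line. They may depend on the design, on $s$ and on $\alpha$, but not on $M$ or on the run.

### 2.3 A lower bound for general designs

**Proposition 2.1.** *Assume $(\mathbf{Cond}_X)$ and let $\alpha>0$. There are $\delta,c>0$ and $M_0$ with the following property. For each $M\ge M_0$ there is $g\in C_c^\infty(B)$ with $\|g\|_{C^\alpha}\le1$ such that every $\delta$-greedy run from $g$ satisfies*

$$b_q(M)\ge c\,M^{-(\alpha-\alpha_q)/(p-1)},\qquad 2\le q\le\infty .$$

*Remark 2.2.* For $\alpha<p/2$ the bound for $b(M)$ tends to infinity. If $p\ge10$, this range contains values $\alpha>14/3$.

*Remark 2.3.* Let $\alpha>p/2$. For the worst case of $b(M)$ to reach the optimal uniform rate $(\log n/n)^{\alpha/(2\alpha+p)}$ of Stone [14], one needs

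$$M\ge c\,(n/\log n)^{2\alpha(p-1)/(4\alpha^2-p^2)}.$$

The growth conditions of [1, Proposition 2.5] force $M=o(n^{1/8})$. Within them the worst case of $b(M)$ is at least of order $n^{-(2\alpha-p)/(16(p-1))}$.

*Remark 2.4.* Condition (2.1) does not specify how $h_l$ is computed. The proposition therefore applies to terms fitted from data, on the event that each of the first $M$ achieves the fraction $1-\delta$ of the best possible decrease in risk. We do not estimate the probability of that event. Nor do we verify the condition (model bias) of [1] for our examples, since $b(M)$ is defined without it.

### 2.4 The exact order for the uniform design

**Proposition 2.2.** *Assume $(\mathbf{Cond}_U)$. Let $2\le q\le\infty$ and $\alpha>\min\{1/2,\alpha_q\}$. If $\|g\|_{C^\alpha}\le1$, then every exact run from $g$ satisfies*

$$b_q(M)\le \mathtt C\,M^{-(\alpha-\alpha_q)/(p-1)},\qquad M\ge1 .$$

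Together with Proposition 2.1 this determines the worst case of $b_q(M)$ up to constants. The case $q=2$ is in substance due to [11].

### 2.5 Divergence for a single function

The function in Proposition 2.1 depends on $M$. The next result removes this dependence.

**Proposition 2.3.**

*(a) Assume $(\mathbf{Cond}_U)$ and let $\alpha>0$. There is $g\in C^\alpha$, supported in $B$, such that every exact run from $g$ satisfies*

$$\limsup_{M\to\infty}M^{(\beta-\alpha_q)/(p-1)}\,b_q(M)=\infty\qquad\text{for all }\beta>\alpha,\ 2\le q\le\infty .$$

*In particular $b_q(M)$ is unbounded if $\alpha<\alpha_q$.*

*(b) Assume $(\mathbf{Cond}_X)$, let $p_X$ be $C^\infty$ near the origin, and let $0<\alpha<(p-1)/6$. There are $\delta>0$ and $g\in C^\alpha$, supported in $B$, such that for every $\delta$-greedy run from $g$ and every $q$ with $\alpha_q>\alpha$ the sequence $b_q(M)$ is unbounded. This includes $q=\infty$.*

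*Remark 2.5.* Under $(\mathbf{Cond}_U)$, the threshold for uniform convergence on $B$ is therefore $\alpha=p/2$. Part (b) applies, for instance, to Gaussian designs. It shows that the theorem of Jones extends to no $L^q$ with $q>2$, even for Hölder continuous functions with compact support.

*Remark 2.6.* We do not prove upper bounds for other designs or up to the boundary of the support. We do not decide uniform convergence for individual functions at $\alpha=p/2$, and we do not know whether the range in (b) extends to $\alpha<p/2$. Procedures that refit earlier terms are not covered.

## 3 Technical obstacles

### 3.1 Lack of orthogonality

Each step of (1.1) changes the projections of the residual in the other directions, so a run is hard to follow. We use only three facts that hold for every run.

Write $G_l=h_1+\dots+h_l$. Expanding $\|R_0-G_l\|^2$ gives

$$\|G_l\|^2+\sum_{i\le l}\Delta_i=2\langle G_l,R_0\rangle .\tag{3.1}$$

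Since $h_l\in V_{\theta_l}$,

$$|\langle h_l,U\rangle|\le\|h_l\|\,\|E_{\theta_l}U\|\qquad\text{for all }U\in L^2(P).\tag{3.2}$$

In particular $\Delta_l\le2\mu_l\|h_l\|-\|h_l\|^2=\mu_l^2-(\|h_l\|-\mu_l)^2$. For a $\delta$-greedy run this yields

$$\big|\|h_l\|-\mu_l\big|\le\sqrt\delta\,\mu_l .\tag{3.3}$$

### 3.2 Choice of the target

Our targets have projections close to $\phi(\theta)$ times one narrow profile $w$. The pattern $\phi$ oscillates quickly, has local mean zero, reaches the value $1$, and is never much below $0$. The run removes mainly the positive part of $\phi$. What remains has a negative local mean, and this corresponds to a peak near the origin. We now fix the objects needed to make this precise.

Let $p_\theta(t)$ be the integral of $p_X$ over the hyperplane $x^\top\theta=t$. It is the density of $X^\top\theta$, and it is bounded uniformly in $\theta$.

For almost every $\theta_0$, the density $p_X$ is continuous at almost every point of $\theta_0^\perp$. Indeed, averaging the measure of $N\cap\theta^\perp$ over $\theta$ gives a multiple of $\int_N\|x\|^{-1}dx$, which vanishes for a null set $N$. Fix such a $\theta_0$ and choose coordinates with $\theta_0=(1,0,\dots,0)$. By dominated convergence, $(\theta,t)\mapsto p_\theta(t)$ is continuous at $(\pm\theta_0,0)$. Its value there is $p_0:=p_{\theta_0}(0)>0$.

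Choose $r\in(0,s)$ with $p_X\ge p_X(0)/2$ on the centered ball of radius $2r$. If $p_X$ is smooth near the origin, take $r$ so small that it is smooth on this ball. Then $p_\theta(t)\ge c$ for $|t|\le r$ and all $\theta$. Fix a smooth function $\zeta$, supported in $\{\|x\|<r\}$, with $0\le\zeta\le1$ and $\zeta(0)=1$.

We use the Fourier transform $\hat F(\xi)=\int F(x)e^{-ix^\top\xi}dx$. Fix an even real Schwartz function $w_0$ on $\mathbb R$ with $\int w_0^2=p_0$ and with $\hat w_0$ supported in $\{1\le|\rho|\le2\}$. For $K\ge1$ put $w(t)=K^{1/2}w_0(Kt)$, and define two elements of $V_\theta$ by

$$e_\theta(x)=\frac{w(x^\top\theta)}{p_0},\qquad v_\theta(x)=\frac{w(x^\top\theta)}{p_\theta(x^\top\theta)}\,1_{\{|x^\top\theta|\le r\}} .$$

For an even real Lipschitz function $\phi$ on the sphere with $|\phi|\le1$, define

$$\hat F_\phi(\xi)=\hat w(\|\xi\|)\,\phi(\xi/\|\xi\|),\qquad \mathcal A\phi=\frac{\zeta F_\phi}{p_X},\qquad L(\phi)=\frac{1+\operatorname{Lip}\phi}{K}.$$

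The function $F_\phi$ is real and smooth, and $\mathcal A$ is linear.

## 4 Synopsis of the results we use

**Theorem 4.1** ([13, Chapter VIII, §3.1], applied to the graph of $\Phi$). *Let $a\in C_c^\infty(\mathbb R^p)$. Let $\Phi$ be real and smooth near the support of $a$, with nonsingular Hessian there. Then for $t\neq0$*

$$\sup_{y\in\mathbb R^p}\Big|\int e^{i(y^\top\xi+t\Phi(\xi))}a(\xi)\,d\xi\Big|\le \mathtt C|t|^{-p/2}.$$

For the rest of this section assume $(\mathbf{Cond}_U)$. Let $\Pi_k$ be the orthogonal projection onto the polynomials of degree at most $k$, with $\Pi_{-1}=0$. The range of $\Pi_k-\Pi_{k-1}$ has dimension $d_k=\binom{k+p-1}{p-1}$. Let $u_k$ be the orthonormal polynomials for the law of $X^\top\theta$, and put $u_{k,\theta}(x)=u_k(x^\top\theta)$.

**Theorem 4.2** (Petrushev [12]). *The function $u_{k,\theta}$ lies in the range of $\Pi_k-\Pi_{k-1}$, and for $R\in L^2(P)$*

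$$d_k\int\langle R,u_{k,\theta}\rangle^2\,d\sigma(\theta)=\|(\Pi_k-\Pi_{k-1})R\|^2 .$$

Since $E_\theta R=\sum_k\langle R,u_{k,\theta}\rangle u_{k,\theta}$, it follows that

$$E_\theta\Pi_k=\Pi_kE_\theta,\qquad \|\Pi_kR\|^2\le d_k\|R\|_*^2 .\tag{4.1}$$

The series converges uniformly in $\theta$. Hence $\|E_\theta R\|$ is continuous in $\theta$, and exact runs exist.

We also use Jackson's theorem: if $\|g\|_{C^\alpha}\le1$, some polynomial of degree at most $k$ is within $\mathtt Ck^{-\alpha}$ of $g$, uniformly on the unit ball.

Finally, a polynomial $Q$ of degree at most $k$, $k\ge1$, satisfies the interior Nikolskii inequalities

$$\|Q\|_q\le \mathtt Ck^{\alpha_q}\|Q\|,\qquad\text{and}\qquad\|Q\|_\infty\le \mathtt Ck^{1/2}\|Q\|\ \text{ if }Q\in V_\theta.\tag{4.2}$$

For $q=\infty$, expand $Q$ in products of Legendre polynomials on a small cube centered at the given point of $B$. The normalized Legendre polynomials are uniformly bounded at the midpoint, so Cauchy–Schwarz gives the bound. The same argument in one variable gives the second inequality. The other values of $q$ follow by interpolation with $q=2$.

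## 5 Application of the energy identity

We state four lemmas and derive the main results from them. The lemmas are proved in Section 6.

### 5.1 Proof of the lower bound

The first lemma forces every run to move in the direction of a given function $\lambda$.

**Lemma 5.1.** *Let $C_0\ge1$, $\eta=1/(600C_0)$ and $M\in\mathbb N$. Suppose that $g^\circ,\lambda\in L^2(P)$ satisfy the following conditions.*

- *$(\mathbf A_1)$ $\|g^\circ\|_*\le1+2\eta$ and $\|2g^\circ-\lambda\|_*\le1+7\eta$.*
- *$(\mathbf A_2)$ $\|g^\circ+U\|_*\ge1-5\eta$ whenever $\|U\|\le3\sqrt M$.*
- *$(\mathbf A_3)$ For any directions $\theta_1,\dots,\theta_M$ there is $T$ with $\|T\|^2\le C_0M$ and $\max_l\|E_{\theta_l}(T-g^\circ)\|\le1/8$.*

*Then every $\eta^2$-greedy run from $R_0=g^\circ+z$ with $\|z\|\le\eta\sqrt M$ satisfies*

$$\langle G_M,\lambda\rangle\ge \frac M{32C_0}.$$

The second lemma supplies the estimates with which these conditions are checked.

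**Lemma 5.2.** *Assume $(\mathbf{Cond}_X)$. There are $C_1\ge1$ and a nondecreasing function $\Omega$ with $\Omega(0+)=0$ such that, for all $K\ge1$, all $\phi$ as in Section 3.2, all $\theta$ and all $U\in L^2(P)$,*

$$\|E_\theta\mathcal A\phi-\phi(\theta)v_\theta\|\le C_1L(\phi),\tag{5.1}$$

$$\|\mathcal A\phi\|^2\le C_1^2K^{p-1}\int\phi^2d\sigma,\tag{5.2}$$

$$\int\langle U,e_\theta\rangle^2d\sigma(\theta)\le C_1^2K^{1-p}\|U\|^2,\tag{5.3}$$

$$\|\mathcal A\phi-\zeta F_\phi/p_X(0)\|^2\le\Omega(L(\phi))\,K^{p-1}.\tag{5.4}$$

Combined, they give bounded targets whose residuals are large, even after a perturbation that is small in $L^2(P)$.

**Lemma 5.3.** *Assume $(\mathbf{Cond}_X)$. There are $\delta,\gamma,c>0$, $M_0$, and smooth functions $g_M$, $M\ge M_0$, supported in the support of $\zeta$, with the following properties.*

1. *$\sup|g_M|\le \mathtt C$, and $\|g_M\|_{C^\alpha}\le \mathtt C_\alpha M^{\alpha/(p-1)}$ for every $\alpha>0$.*
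2. *Every $\delta$-greedy run from a function $R_0$ with $\|R_0-g_M\|\le\gamma$ satisfies $\|R_M\|_q\ge cM^{\alpha_q/(p-1)}$ for $2\le q\le\infty$.*
3. *If $p_X$ is $C^\infty$ near the origin, then also $\|g_M\|_*\le2M^{-1/2}$.*

Condition (2.1) is invariant under scaling. Proposition 2.1 therefore follows by taking $g=g_M/(\mathtt C_\alpha M^{\alpha/(p-1)})$. ∎

### 5.2 Proof of the upper bound

Assume $(\mathbf{Cond}_U)$ and consider an exact run from $g$. Let $J$ be $I-\Pi_k$, or $\Pi_{k'}-\Pi_k$ with $k'>k$. By (4.1) we have $Jh_l=E_{\theta_l}JR_{l-1}$, and hence

$$\|JR_l\|^2+\sum_{i\le l}\|Jh_i\|^2=\|Jg\|^2 .\tag{5.5}$$

By (4.1) and (5.5),

$$d_k\Delta_l\ge\|\Pi_kR_{l-1}\|^2\ge\|R_{l-1}\|^2-\|(I-\Pi_k)g\|^2 .$$

Iterating this inequality gives, for all $k,l,l'$,

$$\|R_{l+l'}\|^2\le\|(I-\Pi_k)g\|^2+e^{-l'/d_k}\|R_l\|^2 .\tag{5.6}$$

Now let $\|g\|_{C^\alpha}\le1$. By Jackson's theorem $\|(I-\Pi_k)g\|^2\le Ak^{-2\alpha}$ for some constant $A\ge1$. Put $l_0=0$ and $l_j=l_{j-1}+\lceil(2\alpha+1)d_{2^j}\rceil$. Induction with (5.6) shows that $\|R_{l_j}\|^2\le2A\,2^{-2\alpha j}$. Since $l_j\le \mathtt C2^{j(p-1)}$ and $\|R_l\|$ is nonincreasing,

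$$\|R_M\|\le \mathtt Ck^{-\alpha},\qquad k:=\lceil M^{1/(p-1)}\rceil .\tag{5.7}$$

With this $k$, put $J_j=\Pi_{2^{j+1}k}-\Pi_{2^jk}$ for $j\ge0$. Then $\|J_jg\|\le \mathtt C(2^jk)^{-\alpha}$.

*The case $\alpha>\alpha_q$.* By (4.2), (5.5) and (5.7),

$$\|R_M\|_q\le\|\Pi_kR_M\|_q+\sum_{j\ge0}\|J_jR_M\|_q\le \mathtt C\sum_{j\ge0}(2^jk)^{\alpha_q-\alpha}\le \mathtt Ck^{\alpha_q-\alpha}.$$

*The case $\alpha>1/2$.* Let $Q$ be the Jackson polynomial of degree $k$ for $g$, and decompose

$$R_M=(g-Q)+\Pi_k(R_M-g+Q)-\sum_{j\ge0}\sum_{l\le M}J_jh_l .$$

By (4.2) and (5.7), the first two terms are at most $\mathtt Ck^{p/2-\alpha}$ on $B$. Each $J_jh_l$ is a polynomial in $V_{\theta_l}$ of degree at most $2^{j+1}k$. By (4.2), Cauchy–Schwarz and (5.5),

$$\sum_{j\ge0}\sum_{l\le M}\|J_jh_l\|_\infty\le \mathtt C\sqrt M\sum_{j\ge0}(2^jk)^{1/2-\alpha}\le \mathtt Ck^{p/2-\alpha}.$$

This proves the claim for $q=\infty$. For the other values of $q$ use $\|R_M\|_q\le\|R_M\|_2^{2/q}\|R_M\|_\infty^{1-2/q}$ and (5.7). Proposition 2.2 is proved. ∎

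### 5.3 Proof of divergence

We add up multiples of the functions $g_M$. The procedure is nonlinear, so we must show that it removes the earlier summands before it has much effect on the next one.

**Lemma 5.4.** *Fix $Q\in C_c^\infty(\mathbb R^p)$ and positive numbers $\alpha,\gamma,c_1,c_2$, and put $a=c_1M^{-\alpha/(p-1)}$. For all sufficiently large $M$ the following holds. If*

$$\|H\|\le c_2a,\qquad\|H\|_*\le3aM^{-1/2},$$

*then a run from $Q+H$ reaches a time $l$ with $\|R_l-H\|\le\gamma a$ in each of two cases.*

*(a) $(\mathbf{Cond}_U)$ holds and the run is exact. In this case one can take $l\le M$.*

*(b) $\alpha<(p-1)/6$ and the run is $\delta$-greedy, where $\delta>0$ is small enough in terms of $\alpha$ and $p$.*

*Proof of Proposition 2.3.* In both parts of the proposition, $p_X$ is smooth near the origin. Take $g_M$ and $\gamma$ from Lemma 5.3. For part (b), take $\delta$ small enough for both lemmas. Put

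$$g=\sum_{i\ge1}a_ig_{M_i},\qquad a_i=2^{-i}M_i^{-\alpha/(p-1)}.$$

By property 1 the series converges in $C^\alpha$, whatever the choice of the $M_i$. Write

$$g=Q_i+H_i,\qquad Q_i=\sum_{j<i}a_jg_{M_j},\qquad H_i=a_ig_{M_i}+Z_i .$$

Choose the integers $M_i\ge2^{i^2}$ inductively, growing so fast that for every $i$:

- $\|Z_i\|\le a_iM_i^{-1/2}\le a_i\gamma/2$;
- Lemma 5.4 applies at $M=M_i$ with $Q=Q_i$, $c_1=2^{-i}$, $c_2=1+\sup_M\|g_M\|$, and $\gamma/2$ in place of $\gamma$.

This is possible because $Q_i$ depends only on the earlier choices, and $a_j$ can be made arbitrarily small by increasing $M_j$.

By property 3, $\|H_i\|_*\le3a_iM_i^{-1/2}$. So every run under consideration has a time $l$ with $\|R_l-a_ig_{M_i}\|\le\gamma a_i$. Apply property 2 to the continuation of the run from that time, divided by $a_i$. It gives

$$b_q(l+M_i)\ge c\,2^{-i}M_i^{(\alpha_q-\alpha)/(p-1)} .$$

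If $\alpha<\alpha_q$, the right-hand side tends to infinity, which proves (b). In case (a) we also have $M_i\le l+M_i\le2M_i$. Since $2^{-i}M_i^{(\beta-\alpha)/(p-1)}\to\infty$ for $\beta>\alpha$, part (a) follows. ∎

## 6 Proofs

### 6.1 Proof of Lemma 5.1

By (3.3) we have $\|h_l\|\le(1+\eta)\mu_l$, and by (2.1) we have $\Delta_l\ge(1-\eta^2)\mu_l^2$.

*The run stays close to its starting point.* For $l\le M$, (3.1), (3.2) and $(\mathbf A_1)$ give

$$\|G_l\|^2\le\sum_{i\le l}\big(2.1\,\mu_i-0.99\,\mu_i^2\big)+2\|z\|\|G_l\|\le2M+2\eta\sqrt M\,\|G_l\| .$$

Hence $\|G_l\|\le2\sqrt M$. This has two consequences. First, $\|z-G_l\|\le3\sqrt M$, so $(\mathbf A_2)$ yields

$$\mu_l\ge1-5\eta,\qquad l\le M.\tag{6.1}$$

Second, $|\langle G_M,z\rangle|\le2\eta M$, so (3.1) yields

$$2\langle G_M,g^\circ\rangle\ge\|G_M\|^2+(1-\eta^2)\sum_{l\le M}\mu_l^2-4\eta M .\tag{6.2}$$

*The steps do not cancel each other.* Take $T$ from $(\mathbf A_3)$ for the directions of the run. By (3.2), (6.2) and (6.1),

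$$\langle G_M,T\rangle\ge\sum_{l\le M}\Big(\frac{1-\eta^2}2\mu_l^2-\frac{1+\eta}8\mu_l\Big)-2\eta M\ge\frac M4 .$$

By Cauchy–Schwarz, $\|G_M\|^2\ge M/(16C_0)$.

*Conclusion.* Write $\lambda=2g^\circ-(2g^\circ-\lambda)$. By (6.2), (3.2) and $(\mathbf A_1)$,

$$\langle G_M,\lambda\rangle\ge\|G_M\|^2+\sum_{l\le M}\mu_l\big[(1-\eta^2)\mu_l-(1+\eta)(1+7\eta)\big]-4\eta M .$$

Each summand is increasing in $\mu_l$ on the range (6.1), and it is at least $-14\eta$ at $\mu_l=1-5\eta$. Therefore

$$\langle G_M,\lambda\rangle\ge\frac M{16C_0}-18\eta M\ge\frac M{32C_0}.\qquad∎$$

### 6.2 Proof of Lemma 5.2

Write $F=F_\phi$ and $L=L(\phi)$. Since $\hat w(\rho)=K^{-1/2}\hat w_0(\rho/K)$, the function $\hat F$ is supported in $\{K\le\|\xi\|\le2K\}$, and

$$\operatorname{Lip}\hat F\le \mathtt CK^{-1/2}L,\qquad\int F^2dx\le \mathtt CK^{p-1}\int\phi^2d\sigma .\tag{6.3}$$

The second bound is Plancherel's identity in polar coordinates. It gives (5.2), because $p_X$ is bounded below on the support of $\zeta$.

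For (5.1), let $S_\theta(t)$ be the integral of $\zeta F$ over the hyperplane $x^\top\theta=t$. It vanishes for $|t|>r$, and

$$E_\theta\mathcal A\phi=(S_\theta/p_\theta)(x^\top\theta),\qquad \hat S_\theta(\rho)=\widehat{\zeta F}(\rho\theta).$$

We have $(2\pi)^{-p}\int\hat\zeta=\zeta(0)=1$ and $\hat F(\rho\theta)=\phi(\theta)\hat w(\rho)$. Hence

$$\hat S_\theta(\rho)-\phi(\theta)\hat w(\rho)=(2\pi)^{-p}\int\hat\zeta(\omega)\big[\hat F(\rho\theta-\omega)-\hat F(\rho\theta)\big]d\omega .$$

For fixed $\omega$, the bracket is at most $\mathtt CK^{-1/2}L\|\omega\|$ in modulus. It vanishes outside a set of $\rho$ of length at most $8K$. Minkowski's inequality and Plancherel's identity therefore give $\int(S_\theta-\phi(\theta)w)^2dt\le \mathtt CL^2$. The square of the left-hand side of (5.1) equals $\int_{-r}^r(S_\theta-\phi(\theta)w)^2/p_\theta\,dt$, and $p_\theta\ge c$ on $[-r,r]$. This proves (5.1).

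For (5.3), note that $Up_X$ is integrable and square integrable, and that

$$\langle U,e_\theta\rangle=\frac1{2\pi p_0}\int\hat w(\rho)\,\widehat{Up_X}(\rho\theta)\,d\rho .$$

By Cauchy–Schwarz, polar coordinates and the boundedness of $p_X$,

$$\int\langle U,e_\theta\rangle^2d\sigma\le \mathtt C\iint_{|\rho|\ge K}|\widehat{Up_X}(\rho\theta)|^2d\rho\,d\sigma\le \mathtt CK^{1-p}\int U^2p_X^2\,dx\le \mathtt CK^{1-p}\|U\|^2 .$$

Finally, the left-hand side of (5.4) is at most $\mathtt C\int F^2(p_X-p_X(0))^2dx$. By Plancherel's identity and (6.3),

$$\int\|x\|^2F^2dx=(2\pi)^{-p}\int\|\nabla\hat F\|^2d\xi\le \mathtt CL^2K^{p-1}.$$

Splitting the integral at $\|x\|=\sqrt L$ gives (5.4) with

$$\Omega(L)=\mathtt C\Big(L+\sup_{\|x\|\le\sqrt L}|p_X(x)-p_X(0)|^2\Big).\qquad∎$$

### 6.3 Proof of Lemma 5.3

The constants are chosen in the order $C_0,\eta,m_0,\epsilon,\gamma,\tau$. After that, $M$ is taken large.

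*Step 1: the constants $C_0$ and $\eta$.* Choose $C_0\ge1$ such that, for all $K\ge1$ and all $\theta'$,

$$C_1^2K^{p-1}\,\sigma\{\theta:\operatorname{dist}(\theta,\{\pm\theta'\})\le10C_1/K\}\le C_0 .\tag{6.4}$$

Put $\eta=1/(600C_0)$ and $\delta=\eta^2$.

*Step 2: the pattern.* The function

$$\Phi(\xi)=\frac{\xi_2}{\xi_1}+\frac{\xi_2^2+\dots+\xi_p^2}{2\xi_1^2}$$

is even and homogeneous of degree $0$. At $\theta_0$ its Hessian is block diagonal, with blocks $\begin{pmatrix}0&-1\\-1&1\end{pmatrix}$ and $I_{p-2}$. Its gradient along the sphere is nonzero there.

Choose a smooth even function $\chi$ on the sphere, with $0\le\chi\le1$ and $\chi=1$ near $\pm\theta_0$. Take its support so small that:

- the Hessian of $\Phi$ is nonsingular on the cone over the support;
- the gradient of $\Phi$ along the sphere does not vanish on the support;
- $|p_\theta(t)/p_0-1|\le\eta$ for $\theta$ in the support and $t$ in a fixed neighbourhood of $0$.

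The function $w^2$ has integral $p_0$ and concentrates at $0$ as $K\to\infty$. So for large $K$ and all $\theta\in\operatorname{supp}\chi$,

$$\|v_\theta\|\le1+\eta,\qquad\|e_\theta\|\le1+\eta,\qquad\langle v_\theta,e_\theta\rangle\ge1-\eta .\tag{6.5}$$

Let $N\ge1+1/\eta$ be an integer, and put

$$\psi(t)=\frac1{N-1}\sum_{0<|j|<N}\Big(1-\frac{|j|}N\Big)e^{ijt}.$$

The Fejér kernel takes values in $[0,N]$, so $-\eta\le\psi\le1=\psi(0)$. For a number $\tau>0$ to be chosen, define

$$\phi(\theta)=\chi(\theta)\,\psi(\tau K\Phi(\theta)),\qquad g^\circ=\mathcal A\phi,\qquad\lambda=\mathcal A\chi .$$

The image under $\Phi$ of $\sigma$ restricted to $\{\chi=1\}$ is absolutely continuous. By the Riemann–Lebesgue lemma, $\tau K\Phi$ becomes uniformly distributed modulo $2\pi$ on this set as $K\to\infty$. Hence there is $m_0>0$, *not depending on $\tau$*, such that

$$\sigma\{\phi\ge1-\eta\}\ge m_0\qquad\text{for all }K\ge K_0(\tau).\tag{6.6}$$

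*Step 3: the remaining constants.* Put

$$\epsilon=\frac{m_0\eta^2}{9C_1^2},\qquad2\gamma=\min\Big\{\eta,\frac{\sqrt\epsilon}{100C_0C_1}\Big\},\qquad K=(M/\epsilon)^{1/(p-1)} .$$

We have $L(\phi)\le \mathtt C(\tau+1/K)$, with a constant independent of $\tau$. So we can fix $\tau$ so small that, for all large $M$,

$$C_1L(\phi)\le\eta,\qquad C_1L(\chi)\le\eta,\qquad\Omega(L(\phi))\le\gamma^2\epsilon .\tag{6.7}$$

*Step 4: the conditions of Lemma 5.1.* The functions $\phi$ and $2\phi-\chi$ vanish outside the support of $\chi$. They satisfy $|\phi|\le1$ and $|2\phi-\chi|\le1+2\eta$. By (5.1), (6.5) and (6.7),

$$\|g^\circ\|_*\le1+2\eta,\qquad\|2g^\circ-\lambda\|_*\le(1+2\eta)(1+\eta)+3\eta\le1+7\eta .$$

This is $(\mathbf A_1)$.

Next let $\|U\|\le3\sqrt M$. By (5.3), $\int\langle U,e_\theta\rangle^2d\sigma\le9C_1^2\epsilon=m_0\eta^2$. By (6.6), some $\theta$ satisfies both $\phi(\theta)\ge1-\eta$ and $|\langle U,e_\theta\rangle|\le\eta$. For this $\theta$, (5.1) and (6.5) give

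$$\langle g^\circ,e_\theta\rangle\ge(1-\eta)^2-\eta(1+\eta)=1-3\eta .$$

Hence $\|g^\circ+U\|_*\ge(1-4\eta)/(1+\eta)\ge1-5\eta$, which is $(\mathbf A_2)$.

Finally, given $\theta_1,\dots,\theta_M$, put

$$\varrho(\theta)=\Big(1-\frac K{10C_1}\operatorname{dist}\big(\theta,\{\pm\theta_1,\dots,\pm\theta_M\}\big)\Big)_+,\qquad T=\mathcal A(\phi\varrho).$$

By (5.2) and (6.4), $\|T\|^2\le C_0M$. The function $\phi(\varrho-1)$ vanishes at every $\theta_l$, and $L(\phi(\varrho-1))\le L(\phi)+1/(10C_1)$. So (5.1) gives $\|E_{\theta_l}(T-g^\circ)\|\le\eta+1/10\le1/8$. This is $(\mathbf A_3)$.

*Step 5: size and smoothness of the target.* The function $F_\phi(x)$ is a fixed finite linear combination of the terms

$$K^{p-1/2}\int e^{i(Kx^\top\xi+j\tau K\Phi(\xi))}\,\hat w_0(\|\xi\|)\,\chi(\xi/\|\xi\|)\,d\xi,\qquad0<|j|<N .$$

There is no term with $j=0$, so Theorem 4.1 applies to each of them. It gives

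$$\sup|F_\phi|\le \mathtt CK^{(p-1)/2}\le \mathtt C\sqrt M .\tag{6.8}$$

The spectrum of $F_\phi$ lies in the ball of radius $2K$. By Bernstein's inequality its derivatives of order $k$ are therefore bounded by $\mathtt C(2K)^k\sqrt M$. Define

$$g_M=M^{-1/2}\,\zeta F_\phi/p_X(0).$$

If $p_X$ is smooth near the origin, use $g_M=M^{-1/2}g^\circ$ instead. In either case property 1 follows from the derivative bounds, with interpolation for noninteger $\alpha$. In the smooth case $(\mathbf A_1)$ gives property 3. In both cases, by (5.4) and (6.7),

$$\|\sqrt Mg_M-g^\circ\|\le\gamma\sqrt M .$$

*Step 6: the peak.* Take a run as in property 2 and multiply it by $\sqrt M$. It then starts from $g^\circ+z$ with $\|z\|\le2\gamma\sqrt M$, and Lemma 5.1 gives $\langle G_M,\lambda\rangle\ge M/(32C_0)$.

Since $\chi$ is smooth, $F_\chi(x)=K^{p-1/2}F_1(Kx)$ for a fixed Schwartz function $F_1$. Hölder's inequality gives, for every $R$ and $2\le q\le\infty$,

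$$|\langle R,\lambda\rangle|=\Big|\int R\,\zeta F_\chi\,dx\Big|\le \mathtt CK^{p/q-1/2}\|R\|_q .\tag{6.9}$$

By (6.9) with $q=\infty$ and (6.8), $|\langle g^\circ,\lambda\rangle|\le \mathtt C\sqrt{M/K}=o(M)$. By (5.2) and the choice of $\gamma$,

$$|\langle z,\lambda\rangle|\le2\gamma\sqrt M\cdot C_1\sqrt{M/\epsilon}\le \frac M{100C_0}.$$

For large $M$, the residual $R_M=g^\circ+z-G_M$ therefore satisfies $\langle R_M,\lambda\rangle\le-M/(64C_0)$. By (6.9),

$$M^{-1/2}\|R_M\|_q\ge c\sqrt M\,K^{1/2-p/q}\ge cK^{\alpha_q}\ge cM^{\alpha_q/(p-1)} .$$

The left-hand side is the norm of the residual of the original run, so property 2 holds. ∎

### 6.4 Proof of Lemma 5.4

All estimates below are uniform in $H$ and in the run.

*Case (a).* Put $k=\lfloor M^{1/(2(p-1))}\rfloor$, so that $d_k\le \mathtt C\sqrt M$. Let $W_l=(I-\Pi_k)R_l$. Since $Q$ is smooth, Jackson's theorem gives $\|(I-\Pi_k)Q\|\le aM^{-1/2}$ for large $M$. By (4.1),

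$$\|W_0\|_*\le4aM^{-1/2},\qquad\|W_0-H\|\le aM^{-1/2}+\sqrt{d_k}\,\|H\|_*=o(a).$$

The steps $h_i'=W_{i-1}-W_i$ equal $E_{\theta_i}W_{i-1}$. Applying (3.1) and (3.2) to them gives

$$\|W_l-W_0\|^2=\sum_{i\le l}\big(2\langle h_i',W_0\rangle-\|h_i'\|^2\big)\le l\,\|W_0\|_*^2 .$$

Take $l=\lceil d_k\log^2M\rceil=o(M)$. Then $\|W_l-W_0\|=o(a)$. Moreover (5.6) gives $\|R_l\|^2\le\|W_0\|^2+o(a^2)$. Hence

$$\|\Pi_kR_l\|^2=\|R_l\|^2-\|W_l\|^2\le2\|W_0\|\,\|W_l-W_0\|+o(a^2)=o(a^2).$$

Together these bounds give $\|R_l-H\|=o(a)$.

*Case (b).* We adapt the monotone product of DeVore and Temlyakov [2]. Choose $\rho\in(0,1/4)$ so small that $\kappa=1-4\rho$ satisfies

$$\alpha(1+2/\kappa)<(p-1)/2,\tag{6.10}$$

and let $\delta\le\rho^2$. We may assume $\|Q\|>0$, since otherwise $l=0$ will do. Put

$$U_l=R_l-H=Q-G_l,\qquad\nu=3aM^{-1/2},\qquad D_l=(2\pi)^{-p}\int|\hat Q|\,d\xi+\sum_{i\le l}\|h_i\| .$$

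Each exponential $e^{i\xi^\top x}$ is a ridge function of modulus one. By Fourier inversion, $|\langle Q,U\rangle|\le D_0\|U\|_*$ for every $U$. With (3.2) this gives

$$\|U_l\|^2\le D_l\|U_l\|_* .\tag{6.11}$$

We show by induction that, as long as $\|U_l\|>\gamma a$,

$$\|U_l\|^2D_l^\kappa\le\|Q\|^2D_0^\kappa .\tag{6.12}$$

This is clear for $l=0$. Suppose that (6.12) holds at time $l$ and that $\|U_l\|>\gamma a$. By (6.11),

$$\|U_l\|_*\ge\frac{(\gamma a)^{2+2/\kappa}}{D_0\|Q\|^{2/\kappa}}\ge\frac\nu\rho .$$

The last inequality holds for large $M$, because $a^{1+2/\kappa}M^{1/2}\to\infty$ by (6.10). It follows that $\mu_{l+1}\ge(1-\rho)\|U_l\|_*$. By (2.1) and (3.3), $\Delta_{l+1}\ge(1-\rho)\mu_{l+1}\|h_{l+1}\|$. Therefore

$$\|U_l\|^2-\|U_{l+1}\|^2=\Delta_{l+1}-2\langle h_{l+1},H\rangle\ge\big((1-\rho)^2-2\rho\big)\|h_{l+1}\|\,\|U_l\|_*\ge\kappa\,\|h_{l+1}\|\,\|U_l\|_* .\tag{6.13}$$

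Put $x=\|h_{l+1}\|/D_l$, so that $D_{l+1}=(1+x)D_l$. By (6.11) and (6.13),

$$\|U_{l+1}\|^2\le(1-\kappa x)\|U_l\|^2\le(1+x)^{-\kappa}\|U_l\|^2 .$$

This gives (6.12) at time $l+1$.

Finally, (3.3) gives $\|h_{l+1}\|\ge(1-\rho)^2\|U_l\|_*$. By (6.13), each of these steps lowers $\|U_l\|^2$ by at least $\kappa(1-\rho)^2(\nu/\rho)^2>0$. So $\|U_l\|\le\gamma a$ after finitely many steps. ∎
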